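\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\rs}{\rightsquigarrow}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title[LLGEs: simultaneous controllability by low modes]{Landau--Lifshitz--Gilbert equations on an interval: simultaneous approximate controllability of compact sets of states by three low modes, and support theorems}
\author{Claude}
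\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Landau--Lifshitz--Gilbert equations (LLGEs) on an interval, with exchange energy only, Neumann boundary conditions, nonzero precession and positive damping. The applied field is confined to three low Fourier modes. In the first part we determine, for every $T>0$, the uniform closure of the time-$T$ solution maps on any set of initial states that is bounded in $H^1$ and closed in $L^2$. In the $L^2$ norm, every continuous map into the sphere-valued states can be approximated. In the $H^1$ norm, there is exactly one obstruction, a homotopy class. In particular, one open-loop control brings all initial states with energy below a given bound $L^2$-close to a prescribed target. This is impossible in the uniform norm, and it is impossible without precession. In the second part we replace the controls by Brownian motions and identify the support of the random solution map.
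\end{abstract}

\maketitle

\section{Introduction}

The state of a thin ferromagnetic wire below the Curie temperature is its magnetization, a map from the wire to the unit sphere $\Sp\subset\R^3$. Let the wire be $I=(0,\pi)$, and retain only the exchange energy. With an applied field $v$, the model of Landau and Lifshitz \cite{LL} and Gilbert \cite{Gil} takes the form
\begin{equation}\label{llg}
\left\{\begin{aligned}
&M_t=\mu_1M\times M_{xx}-\mu_2M\times(M\times M_{xx})+M\times v,\qquad t>0,\ x\in I,\\
&M_x(t,0)=M_x(t,\pi)=0,\qquad M(0)=M_0\in X:=H^1(I;\Sp).
\end{aligned}\right.
\end{equation}
Unless stated otherwise, $\mu_1\neq0$ and $\mu_2>0$. The field acts through three modes:
\begin{equation}\label{control}
v(t,x)=\sum_{i=1}^3v_i(t)h_i(x),\qquad h_1=e_1,\quad h_2=e_2,\quad h_3=\cos x\,e_1 .
\end{equation}
We denote the solution by $S^v_tM_0$, and write $S_t$ when $v=0$.

This control problem was posed by Biswas, Hausenblas and Mukherjee \cite{BHM}. Their Theorem 1.4 states that for given $M_0,M_1\in X$ there is a control that takes $M_0$ close to $M_1$ in $L^2$ at time $T$. Mukherjee, Fahim and Hausenblas \cite{MFH} recently studied the Lie algebra of the same modes, with applications to the driftless system and to the harmonic map heat flow. For controls that are localized in space instead of frequency, Coron and Xiang \cite{CX} proved global controllability to harmonic maps for the heat flow on the circle. Jiao and Tai \cite{JT} proved local exact controllability to trajectories for the LLGEs on the two-dimensional torus at small energy.

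In these results the control is chosen after the initial state. A field that writes to a magnetic memory, however, should not depend on the data that it overwrites. We therefore ask what one control can do to many initial states at once. For ordinary differential equations this is the problem of ensemble controllability, studied by Agrachev, Baryshnikov and Sarychev \cite{ABS} and by Agrachev and Sarychev \cite{AS2,AS3}.

\subsection{Controllability of deterministic LLGEs by low mode forcing}

\begin{defi}
A \emph{compact set of states} is a nonempty set $K\subset X$ that is bounded in $H^1$ and closed in $L^2$. We give it the $L^2$ topology, in which it is compact.
\end{defi}

On such a set the $L^2$ topology is that of uniform convergence. Examples are the compact subsets of $X$, on which the $L^2$ and $H^1$ topologies agree, and the energy balls
\[
B_R=\{M\in X:\ \|M_x\|_{L^2}\le R\}.
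\]

\begin{thm}\label{thmH}
Let $T>0$, let $K$ be a compact set of states, and let $F:K\to X$ be continuous, where $X$ has the $H^1$ topology. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is a control \eqref{control}, with $v_i\in C_c^\infty(0,T)$, such that
\[
\sup_{M_0\in K}\|S_T^vM_0-F(M_0)\|_{H^1}<\eps .
\]
\item[(b)] The maps $M_0\mapsto M_0(0)$ and $M_0\mapsto F(M_0)(0)$ from $K$ to $\Sp$ are homotopic.
\end{enumerate}
\end{thm}

In the norm used in \cite{BHM}, the obstruction disappears.

\begin{thm}\label{thmL}
Let $T>0$, let $K$ be a compact set of states, and let $F:K\to L^2(I;\Sp)$ be continuous. For every $\eps>0$ there is a control \eqref{control}, with $v_i\in C_c^\infty(0,T)$, such that
\[
\sup_{M_0\in K}\|S_T^vM_0-F(M_0)\|_{L^2}<\eps .
\]
\end{thm}

\begin{cor}\label{cor}
Let $T,\eps,R>0$.
\begin{enumerate}
\item[(i)] For every $M_1\in X$ there is one control with $\|S^v_TM_0-M_1\|_{L^2}<\eps$ for all $M_0\in B_R$.
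\item[(ii)] For distinct $M_0^1,\dots,M_0^n\in X$ and arbitrary $M_1^1,\dots,M_1^n\in X$, there is one control with $\|S_T^vM_0^j-M_1^j\|_{H^1}<\eps$ for all $j$.
\item[(iii)] For every control and every $x$, the values $(S_T^vM_0)(x)$ cover $\Sp$ as $M_0$ runs over the constant states. Thus (i) fails in the uniform norm.
\end{enumerate}
\end{cor}

\begin{rem}
Precession is necessary. If $\mu_1=0$, then $S^v_T(-M_0)=-S^v_TM_0$, so (i) and (ii) fail.

Nor do two modes $\cos(kx)e_i$ and $\cos(lx)e_j$ suffice, even for one initial state. If $i=j$, the constant $e_i$ is stationary. If $i\ne j$, take $O\in SO(3)$ with $Oe_i=(-1)^ke_i$ and $Oe_j=(-1)^le_j$. Then $\{M\in X: M(x)=OM(\pi-x)\}$ is nonempty, invariant, and not dense in $X$ for the $L^2$ norm.
\end{rem}

\begin{rem}
Theorem \ref{thmL} with $K$ a single point gives \cite[Theorem 1.4]{BHM}. That paper works on $(0,2\pi)$, where the first nonconstant Neumann eigenfunction is $\cos(x/2)$. With this mode, its problem is ours after rescaling. The mode $\cos x$, written in its Appendix C, would preserve symmetry about $x=\pi$. We do not use the argument of \cite{BHM}. It relies on global controllability of Galerkin systems, which cannot hold as stated because those systems conserve the $L^2$ norm.
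\end{rem}

\subsection{Support theorems for stochastic LLGEs}
Let $\beta_1,\beta_2,\beta_3$ be independent Brownian motions. With the same initial and boundary conditions, consider the Stratonovich equation
\begin{equation}\label{sllg}
dM=\big(\mu_1M\times M_{xx}-\mu_2M\times(M\times M_{xx})\big)dt+\sum_{i=1}^3M\times h_i\circ d\beta_i .
\end{equation}

\begin{thm}\label{thmS}
Let $T>0$ and let $K$ be a compact set of states. The solutions of \eqref{sllg} have a version for which $M_0\mapsto M(T;M_0)$ is a random element of $C(K;X)$. The support of its law is the set of maps satisfying Theorem \ref{thmH}(b). In $C(K;L^2(I;\Sp))$ the law has full support. In particular, for $M_1\in X$ and $R,\eps>0$,
\[
\mathbb P\Big(\sup_{M_0\in B_R}\|M(T;M_0)-M_1\|_{L^2}<\eps\Big)>0 .
\]
\end{thm}

For one initial state, the corresponding positivity is stated in \cite[Theorem 1.6]{BHM}. Gussetti and Hocquet \cite{GH} proved a Stroock--Varadhan theorem for a fixed initial state.

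\subsection{Novelty of the work}
The control fields rotate each spin $M(x)$ rigidly. They preserve the pointwise angle between two solutions, so their Lie algebra cannot give these theorems. We use the drift in three ways.
\begin{enumerate}
\item Conjugating the drift by rapidly varying rotations produces an anisotropy. Because $\mu_1\mu_2\ne0$, anisotropies and rotations generate all vector fields on $\Sp$ (Lemma \ref{local}).
\item Averaging two twisted copies of the drift produces a hyperbolic system that moves latitude and longitude in opposite directions. It allows the spin at one point to act on the spin at another (Lemmas \ref{transport} and \ref{twosite}). One can then read the state on one part of $I$ and overwrite it on another.
\item These nonlocal operations do not reach the endpoints. Dissipation removes the resulting boundary layer (Lemma \ref{layer}).
\end{enumerate}

Several ideas come from earlier work. The extension and convexification of control systems are classical \cite{Jur,AS1}. The bracket computation in Lemma \ref{rot} is the one used for Bloch ensembles \cite{LK,BCR}. Conjugation by a large phase is due to Duca and Nersesyan \cite{DN}, and was used for heat equations in \cite{DPU}. Beauchard and Pozzoli \cite{BP} obtained transport flows for Schr\"odinger equations by cancelling the quadratic term in that conjugation. Reading one block of variables while changing another is the principle of the coupling layers of \cite{DKB}.

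To my knowledge, simultaneous control of a continuum of initial states is new for the LLGEs, as are the second and third steps above. The results concern approximate controllability in one space dimension, and they give no bound on the size of the controls.

\section{Wellposedness of the LLGEs}

\subsection{Function spaces and operators}
We identify states with their even extensions to $\T=\R/2\pi\mathbb Z$. This encodes the Neumann condition. The norm and inner product of $H^s(\T)$ are $\|\cdot\|_s$ and $\langle\cdot,\cdot\rangle_s$, and we omit the index when $s=0$. Let $X^\infty$ be the space of smooth even maps $\T\to\Sp$, with the $C^\infty$ topology. Put
\[
Z(m)\xi=\mu_1m\times\xi-\mu_2m\times(m\times\xi).
\]
For $m\in\Sp$ we have $Z(m)m=0$. On the tangent plane, $Z=\mu_2+\mu_1J$, where $J\xi=m\times\xi$. The drift is
\[
L(M)=Z(M)M_{xx}=\mu_2(M_{xx}+|M_x|^2M)+\mu_1(M\times M_x)_x .
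\]

\subsection{Wellposedness of the system \eqref{llg}}
The basic theory is known; see \cite{BMM,GH}. We derive the uniform estimates that we need after a change of unknown of Doss--Sussmann type, as in \cite{BMM,GGL}. This treats \eqref{llg} and \eqref{sllg} together.

Let $\mathcal Y$ be the space of continuous paths $Y:[0,T]\to C^\infty(\T;SO(3))$ that are even in $x$ and satisfy $Y(0)=\mathrm{Id}$. For $Y\in\mathcal Y$ consider
\begin{equation}\label{gauged}
N_t=Y^{-1}L(YN)=L(N)+Z(N)\big(2Y^{-1}Y_xN_x+Y^{-1}Y_{xx}N\big),\qquad N(0)=M_0,
\end{equation}
and set $S^Y_tM_0=Y(t)N(t)$. Define $Y^v$ by $\partial_tY^v\xi=(Y^v\xi)\times v$. Then $S^v=S^{Y^v}$, and the map $(v_i)\mapsto Y^v$ is continuous from $L^1$ to $\mathcal Y$.

\begin{prop}\label{wp}
For $M_0\in X$ and $Y\in\mathcal Y$, equation \eqref{gauged} has a unique solution in $C([0,T];X)\cap L^2(0,T;H^2)$. Statements (a) and (b) below are uniform for data in bounded subsets of $X$ and $\mathcal Y$.
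\begin{enumerate}
\item[(a)] $S^Y_tM_0$ is bounded in $H^1$ on $[0,T]$, and in every $H^s$ on $[\tau,T]$ for $\tau>0$. It is bounded in $H^s$ on $[0,T]$ if $M_0\in X^\infty$ is bounded in $H^s$.
\item[(b)] $\|S^Y_tM_0-S^{Y'}_tM_0'\|\le C\big(\|M_0-M_0'\|+\sup_{[0,T]}\|Y-Y'\|_{C^2}\big)$.
\item[(c)] The function $t\mapsto\|\partial_xS_tM_0\|$ is nonincreasing, and each $S_t$ is injective on $X$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose first that the data are smooth. With $L$ in its second form, the leading matrix $\mu_2+\mu_1N\times$ has positive symmetric part. So there is a unique local smooth solution, which continues while its Sobolev norms stay bounded \cite[Chapter 15]{Tay}. It is even. It is sphere-valued because $r=|N|^2-1$ solves $r_t=\mu_2r_{xx}+2\mu_2|N_x|^2r$. Testing with $-N_{xx}$ gives
\[
\tfrac12\tfrac d{dt}\|N_x\|^2+\mu_2\|N\times N_{xx}\|^2\le C(1+\|N_x\|)\|N\times N_{xx}\|,
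\]
with $C=0$ if $Y=\mathrm{Id}$. We also have $|N_{xx}|^2=|N\times N_{xx}|^2+|N_x|^4$ and $\|N_x\|_\infty^2\le2\|N_x\|\|N_{xx}\|$. Hence $\sup_t\|N\|_1$ and $\int_0^T(\|N_{xx}\|^2+\|N_x\|_\infty^4)\,dt$ are bounded.

For $s\ge2$, apply $\partial_x^s$, test with $\partial_x^sN$ and integrate by parts once. The term $N\times\partial_x^{s+1}N$ drops out. By Moser's inequalities, the remaining nonlinear terms paired with $\partial_x^{s+1}N$ have $L^2$ norm at most $C(1+\|N_x\|_\infty^2)\|N\|_s$. Treating the lower derivatives in the same way, we get
\[
\tfrac d{dt}\|N\|_s^2+\mu_2\|N_x\|_s^2\le C_s(1+\|N_x\|_\infty^4)\|N\|_s^2 .
\]
This gives global existence and, by induction on $s$, statement (a).

Let $w=N-N'$ be a difference of solutions. Since $N\cdot w=-N'\cdot w=|w|^2/2$, for $Y=Y'=\mathrm{Id}$ we have
\begin{equation}\label{diff}
\tfrac12\tfrac d{dt}\|w\|^2+\mu_2\|w_x\|^2=\frac{\mu_2}2\int_\T(|N_x|^2+|N'_x|^2)|w|^2\,dx-\mu_1\langle w\times N'_x,w_x\rangle .
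\end{equation}
In general, the right side has an additional term bounded by
\[
C\|w\|\big((1+\|N_x\|_\infty+\|N_x'\|_\infty)\|w\|+\|w_x\|+\|Y-Y'\|_{C^2}\big).
\]
Gronwall's lemma gives (b) and uniqueness. General data are handled by approximation. The limit lies in $L^2(0,T;H^2)\cap H^1(0,T;L^2)\subset C([0,T];H^1)$.

For injectivity we use the Dirichlet quotient of \cite{BT}. Let $Y=Y'=\mathrm{Id}$ and $w(0)\ne0$, and choose $\tau>0$ with $w(\tau)\neq0$. On $[\tau,T]$ both solutions are smooth, and
\[
w_t=\mu_2w_{xx}+\mu_1(N\times w_x)_x+O(|w|+|w_x|).
\]
While $w\ne0$, put $q=\|w_x\|^2/\|w\|^2$ and $D=-w_{xx}-qw$. Then $\langle D,w\rangle=0$, and
\[
\tfrac12\|w\|^2q'=\langle w_t,D\rangle\le-\mu_2\|D\|^2+\mu_1\langle N_x\times w_x,D+qw\rangle+C\|w\|_1\|D\| .
\]
The components of $N_x$, $w_x$ and $w$ along $N$ are $0$, $-w\cdot N_x'$ and $|w|^2/2$. Hence $|(N_x\times w_x)\cdot w|\le C|w|^2$, and so $q'\le C(1+q)$. By \eqref{diff}, $(\log\|w\|)'\ge-C(1+q)$. Thus $w$ cannot reach zero in finite time.
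\end{proof}

By interpolation, $(t,M_0,Y)\mapsto S^Y_tM_0$ is continuous on $[0,T]\times X^\infty\times\mathcal Y$ with values in $X^\infty$. For a compact set of states $K$, it is continuous on $[0,T]\times K\times\mathcal Y$ with values in $C(\T)$. For fixed $t>0$, it is continuous on $K\times\mathcal Y$ with values in $X^\infty$.

\section{Controllability of the system \eqref{llg} by low mode forcing}

\subsection{Ensembles and averaging}
Fix a compact metric space $K$. An \emph{ensemble} is a continuous map $f:K\to X^\infty$. Ensembles carry the topology of convergence in every $H^s$, uniformly on $K$. Maps of $X^\infty$ act on them by composition.

We write $f\rs_\tau g$ if the following holds: for every neighbourhood $U$ of $g$ and every $\tau'>\tau$, there are a piecewise constant control \eqref{control} and a time $T'\le\tau'$ with $S^v_{T'}f\in U$. We write $f\rs g$ when $\tau=0$. The set $\{g:f\rs_\tau g\}$ is closed. By continuity of the solution maps, these relations can be composed, and the times add.

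\begin{defi}
An operator $P$ on $C^\infty(\T;\R^3)$ is \emph{stable} if, for every integer $s\ge2$ and every $R>0$, there are $C_1,C_2$ such that
\[
\|P(u)-P(u')\|_s\le C_1\|u-u'\|_{s+2},\qquad \langle P(u+w)-P(u),w\rangle_s\le C_2\|w\|_s^2
\]
whenever $\|u\|_{s+2},\|u'\|_{s+2}\le R$ and $\|w\|_s\le1$. A family is \emph{uniformly stable} if its members have a common $C_2$.

A stable operator $P$ has \emph{cost} $\sigma$ if $M_t=P(M)$ defines a continuous semiflow $e^{tP}$ on $X^\infty$, and $f\rs_{\sigma t}e^{tP}f$ for all ensembles $f$ and all $t\ge0$.
\end{defi}

The three lemmas of this subsection are proved in Appendix \ref{app}.

\begin{lem}\label{stable}
Let the coefficients below be smooth and independent of $\eps$. Suppose that $B\xi\cdot\xi\ge c|\xi|^2$ with $c>0$, and that the matrix $A$ is symmetric. Then the operators
\[
P_\eps(u)=\eps\big(B(x,u)u_{xx}+Q(x,u,u_x)\big)+\eps^{1/2}\big(A'(x,u)u_x+V'(x,u)\big)+A(x,u)u_x+V(x,u),
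\]
with $0\le\eps\le1$, are uniformly stable.
\end{lem}

We extend coefficients given only for $|u|=1$ by evaluating them at $u/|u|$ and cutting off away from the sphere. The matrix $B$ is interpolated to the identity. Endomorphisms of the tangent plane are first extended by zero on the normal. These conventions preserve positivity and symmetry.

\begin{lem}\label{avg}
Let $r$ be fixed, and let $P_n=P_{n,1}+\dots+P_{n,r}$. Suppose that each $P_{n,i}$ is stable with cost at most $\sigma_n$, where $\sigma_n\to0$, and that the sums $P_n$ are uniformly stable. Let $u(t)$, $0\le t\le t_*$, be a $C^1$ curve of ensembles such that
\[
\sup_{[0,t_*]\times K}\|P_n(u)-u_t\|_s\to0\qquad\text{for every }s.
\]
Then $u(0)\rs u(t_*)$.
\end{lem}

A \emph{measurement} is a functional $M\mapsto\int_I\zeta M_j\,dx$ with $\zeta\in C_c^\infty(I)$ and $j\in\{1,2,3\}$. Its support is that of $\zeta$. The letter $\Lambda$ denotes a finite list of measurements. Let $\mathcal Z$ be the class of vector fields tangent to $X^\infty$ of the form
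\[
W(M)(x)=\mathcal W\big(x,M(x),M(x+\ell_1),\dots,M(x+\ell_n),\Lambda M\big),
\]
with $\mathcal W$ smooth. We give formulas for $x\in[0,\pi]$ and extend them evenly.

Such a field is smooth on $H^s$ for $s\ge1$, with derivatives bounded on bounded sets. It has a global flow on $X^\infty$. Indeed, $|M|=1$, and each differentiated equation is linear in its highest derivatives.

Let $\mathcal O_R=\{M\in X^\infty:\|M_x\|_\infty<R\}$. Let $\g_R$ be the set of $W\in\mathcal Z$ such that $f\rs e^{tW}f$ whenever $t\in\R$ and the orbit of $f$ between times $0$ and $t$ takes values in $\mathcal O_R$. Put $\g=\bigcap_R\g_R$. Thus $W\in\g$ exactly when $f\rs e^{tW}f$ for all $f$ and $t$.

\begin{lem}\label{lie}
The set $\g_R$ is a vector space. It contains the bracket of two of its elements whenever that bracket is in $\mathcal Z$. It also contains $W\in\mathcal Z$ if there are $W_n\in\g_R$ that converge to $W$ uniformly on bounded subsets of $X^\infty$ and are uniformly Lipschitz on bounded subsets of each $H^s$.
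\end{lem}

\subsection{Lie brackets of local vector fields}

\begin{lem}\label{rot}
For every smooth even $a:\T\to\R^3$, the field $a(x)\times M(x)$ belongs to $\g$.
\end{lem}

\begin{proof}
The operator $\eps L(M)\pm M\times h_i$ has cost $\eps$: use the constant control $\pm h_i/\eps$. Lemmas \ref{stable} and \ref{avg} give the assertion for $a=h_i$. Up to sign, the bracket of the fields with coefficients $a$ and $b$ has coefficient $a\times b$. So we obtain $\cos^nx\,e_j$ for all $n\ge0$ and all $j$. These span a dense subspace of the smooth even maps, and Lemma \ref{lie} applies.
\end{proof}

In particular, $\g_R$ is invariant under conjugation by constant rotations, since these preserve $\mathcal O_R$.

For a pointwise diffeomorphism $\Phi$, put $\Phi^*P=(D\Phi)^{-1}P\circ\Phi$. Suppose that $\Phi$ is a composition of flows of pointwise fields in $\g$. Then $\eps\Phi^*L$ generates $\Phi^{-1}S_{\eps t}\Phi$, so it has cost $\eps$ provided it is stable.

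Let $e\in\Sp$ and $\lambda\in\R$. Let $\phi$ be smooth and even, with $\phi'|_I$ any prescribed element of $C_c^\infty(I)$. For $\Gamma=\exp(\lambda\phi(x)\,e\times)$, differentiating $\Gamma N$ twice gives
\begin{equation}\label{conj}
\Gamma^*L(N)=L(N)+2\lambda\phi'Z(N)(e\times N_x)+\lambda\phi''Z(N)(e\times N)+\lambda^2\phi'^2E_e(N),
\end{equation}
where $E_e(m)=(e\cdot m)Z(m)e$.

\begin{lem}\label{local}
Let $V(x,m)$ be smooth, tangent to $\Sp$, and zero for $x$ near $0$ and $\pi$. Then the field $V(x,M(x))$ belongs to $\g$.
\end{lem}

\begin{proof}
Let $\mathfrak a$ be the set of smooth vector fields $V$ on $\Sp$ such that $a(x)V(M(x))\in\g$ for all $a\in C_c^\infty(I)$. It is a closed, rotation invariant Lie algebra, and it contains the infinitesimal rotations. By density of sums of products, it suffices to show that $\mathfrak a$ contains every vector field.

\emph{Step 1: $E_e\in\mathfrak a$.} Apply Lemmas \ref{stable} and \ref{avg} to $\lambda^{-2}\Gamma^*L$, with $\eps=\lambda^{-2}\to0$. We get $f\rs e^{t\phi'^2E_e}f$ for $t\ge0$. For an orthonormal basis $e,e',e''$ we have
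\[
E_e+E_{e'}+E_{e''}=Z(m)m=0.
\]
The product formula \eqref{trotter}, applied to $\phi'^2E_{e'}$ and $\phi'^2E_{e''}$, therefore gives negative times as well. So $\phi'^2E_e\in\g$. Finally, any $a\in C_c^\infty(I)$ equals $\frac14(a+\chi)^2-\frac14(a-\chi)^2$, where $\chi\in C_c^\infty(I)$ is $1$ on $\supp a$.

\emph{Step 2: gradients of linear functions.} On the sphere, $\dv E_e=\mu_2(1-3(e\cdot m)^2)$. For unit vectors $e,e'$ and $n=e\times e'$, it follows that
\[
\dv[E_e,E_{e'}]=E_e(\dv E_{e'})-E_{e'}(\dv E_e)=-12\mu_1\mu_2(e\cdot m)(e'\cdot m)(n\cdot m).
\]
The integral of this function against $n\cdot m$ is $-\frac{16\pi}5\mu_1\mu_2(e\cdot e')|n|^2$. Choose $e,e'$ neither parallel nor orthogonal, so that this number is nonzero.

Write $V=[E_e,E_{e'}]=\nabla\alpha+J\nabla\beta$. Then the degree one spherical harmonic part $\alpha_1$ of $\alpha$ is nonzero. Since $\mathfrak a$ is closed and rotation invariant, it contains the projection
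\[
3\int_{SO(3)}\operatorname{tr}(O)\,O_*V\,dO=\nabla\alpha_1+J\nabla\beta_1 .
\]
The second term is an infinitesimal rotation. Hence $\nabla\alpha_1\in\mathfrak a$. By rotation invariance, $\nabla h\in\mathfrak a$ for every linear function $h$.

\emph{Step 3: all vector fields.} Let $\mathfrak b=\{V:ZV\in\mathfrak a\}$ and $h=e\cdot m$. The flow of $\nabla h$ is conformal, so $[\nabla h,ZV]=Z[\nabla h,V]$. Thus the closed space $\mathfrak b$ is invariant under bracketing with $\nabla h$. It contains $\nabla h$ by Step 2, and $h\nabla h$ by Step 1. The identity
\[
[\nabla h,h^j\nabla h]=jh^{j-1}(1-h^2)\nabla h
\]
shows that it contains all $h^j\nabla h$. Powers of linear forms span the polynomials, so $\nabla\psi\in\mathfrak b$ for every smooth $\psi$.

The Hessian of $h$ is $-h$ times the metric. Therefore
\[
[\nabla h,\nabla\psi]=\nabla(\nabla h\cdot\nabla\psi)+2h\nabla\psi .
\]
It follows that $h\nabla\psi\in\mathfrak b$, and then that $\psi\nabla h=\nabla(h\psi)-h\nabla\psi\in\mathfrak b$. Every vector field has the form $\sum_jV_j\nabla m_j$, and $Z$ is invertible on tangent planes. This completes the proof.
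\end{proof}

\subsection{Lie brackets of nonlocal vector fields}
Put $G(m)=\nabla m_3=e_3-m_3m$ and $\Theta(m)=e_3\times m$. Away from the poles these form an orthogonal frame, with $JG=-\Theta$ and $J\Theta=G$. Let $\Sigma(m)$ be the symmetric endomorphism defined by $\Sigma G=G$ and $\Sigma\Theta=-\Theta$.

\begin{lem}\label{transport}
Let $\kappa\in C_c^\infty(0,1)$, and let $c\in C_c^\infty(I)$ be extended oddly. Suppose that a $C^1$ curve of ensembles solves
\begin{equation}\label{hyp}
u_t=c(x)\kappa(u_3)\Sigma(u)u_x
\end{equation}
on an interval containing $t_0$ and $t_1$. Then $u(t_0)\rs u(t_1)$.
\end{lem}

\begin{proof}
Replacing $c$ by $-c$ if necessary, we may assume $t_0<t_1$. Choose $\gamma$ with $\gamma'(h)=\kappa(h)/(h(1-h^2))$. Choose $\alpha\in C_c^\infty(I)$ equal to $1$ near $\supp c$. For $\delta>0$ define the twists
\[
\Phi_\pm(x,u)=\exp\big(\pm\delta\alpha(x)\gamma(u_3)\,e_3\times\big)u .
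\]
By Lemma \ref{local}, they are flows of a field in $\g$. We have $\Phi_\pm^*L=B_\pm(x,u)u_{xx}+Q_\pm(x,u,u_x)$, where $B_\pm=\mu_2+\mu_1u\times{}+O(\delta)$ on the sphere. Fix $\delta$ so small that both matrices have positive symmetric part.

Let $\phi'=c/(4\mu_2\delta)$ and $\Gamma_\pm=\exp(\pm\eps^{-1}\phi\,e_3\times)$. Put $P_{\eps,\pm}=\eps\Phi_\pm^*\Gamma_\pm^*L$. For fixed $\eps$, each of these operators is stable by Lemma \ref{stable}, and has cost $\eps$.

For a tangent vector $\xi$, the tangential part of $e_3\times\xi$ is $m_3J\xi$. Moreover, $\Phi_\pm$ preserves $m_3$ and does not depend on $x$ near $\supp c$. So \eqref{conj} gives
\[
P_{\eps,\pm}(N)=\eps\Phi_\pm^*L(N)\pm2\phi'N_3(\mu_2J_\pm-\mu_1)N_x+V_{\eps,\pm}(x,N).
\]
Here $J_\pm=d\Phi_\pm^{-1}J\,d\Phi_\pm$, and $V_{\eps,\pm}$ is a pointwise tangent field supported in $\supp c$.

On $\supp c$ we have $d\Phi_\pm\Theta=\Theta$ and $d\Phi_\pm G=G\pm q\Theta$, with $q=\delta\kappa(m_3)/m_3$. Consequently
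\[
J_\pm\Theta=G\mp q\Theta,\qquad J_\pm G=\pm qG-(1+q^2)\Theta,\qquad J_+-J_-=2q\Sigma .
\]
The field $P_{\eps,0}=-V_{\eps,+}-V_{\eps,-}$ has cost zero by Lemma \ref{local}. Adding the three operators, we find
\[
(P_{\eps,+}+P_{\eps,-}+P_{\eps,0})(N)=\eps(\Phi_+^*L+\Phi_-^*L)(N)+c\,\kappa(N_3)\Sigma(N)N_x .
\]
Since $\Sigma$ is symmetric, these sums are uniformly stable. Apply Lemma \ref{avg} with $\eps\to0$.
\end{proof}

Let $\mathfrak c$ be the span of the fields $e_j\times m$ and $\nabla m_j$, $j=1,2,3$. This is the conformal algebra $\mathfrak{sl}(2,\mathbb C)$ of the sphere. It is simple as a real Lie algebra.

\begin{lem}\label{twosite}
Let $a\in C_c^\infty(I)$ and $\ell\ne0$, with $\supp a+\ell\subset I$. For $V\in\mathfrak c$ and $j\in\{1,2,3\}$, the field $a(x)M_j(x+\ell)V(M(x))$ belongs to $\g$.
\end{lem}

\begin{proof}
Fix $R>0$ and a small $\eta>0$. Choose $\kappa$ and $c$ as in Lemma \ref{transport}, with values in $[0,1]$ on their intervals of definition, such that $\kappa=1$ on $[\frac14,\frac34]$ and $c=1$ on $[\frac\eta2,\pi-\frac\eta2]$. Fix a nonzero $\rho\in C_c^\infty(\frac38,\frac58)$ with $\rho\ge0$.

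\emph{Step 1: one interaction at short range.} We claim that there is $\ell_0=\ell_0(\eta,R)>0$ such that
\begin{equation}\label{gate}
a(x)\rho(M_3(x+\ell))\,e_3\times M(x)\in\g_R
\end{equation}
whenever $\supp a\subset[\eta,\pi-\eta]$ and $|\ell|\le\ell_0$.

Use the height $h=u_3$ and the longitude $\vartheta$ as coordinates, and call the time $\tau$. Equation \eqref{hyp} becomes
\[
h_\tau=c\kappa(h)h_x,\qquad \vartheta_\tau=-c\kappa(h)\vartheta_x .
\]
Take initial data $M\in\mathcal O_R$, and put $h_0=M_3$. The height is constant along $x\mapsto\Psi_{-\tau\kappa(h_0(x))}(x)$, where $\Psi$ is the flow of $c$. These maps are diffeomorphisms for $|\tau|\le t_0(\eta,R)$. The second equation is then linear. Nothing moves near the points where $M$ is a pole. So for $|\tau|\le t_0$ we have a smooth solution that depends continuously on $M$.

Let $t=\ell/2$, $|t|\le t_0$, and $s\in\R$. Perform three operations:
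\begin{itemize}
\item solve \eqref{hyp} from time $0$ to time $t$;
\item rotate about $e_3$ through the angle $s\,a(x-t)\rho(h(t,x))$;
\item solve \eqref{hyp} back to time $0$.
\end{itemize}
The rotation leaves $h$ unchanged, so the backward solution exists for every $s$. Lemmas \ref{transport} and \ref{local} apply to these operations. Their net effect is to rotate $M(x)$ about $e_3$ through the angle
\[
s\,a(\xi(t)-t)\,\rho\big(h(t,\xi(t))\big),\qquad\text{where }\xi'=c(\xi)\kappa(h(\tau,\xi)),\quad\xi(0)=x .
\]

Suppose that $4|t|R\le\frac18$ and $4|t|\le\frac\eta2$. We show that this angle equals $s\,a(x)\rho(h_0(x+2t))$. All characteristic speeds are at most $1$. So if either expression is nonzero, then $x$ is within $2|t|$ of $\supp a$, and $h_0$ takes a value in $\supp\rho$ within $2|t|$ of $x$. In that case $c=1$ and $\kappa(h_0)=1$ on $[x-2|t|,x+2|t|]$. It follows that $h(\tau,x+\tau)=h_0(x+2\tau)$ and $\xi(\tau)=x+\tau$ for $\tau$ between $0$ and $t$. The two expressions therefore agree.

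The net effect is thus the time-$s$ flow of the field in \eqref{gate}, which proves the claim.

\emph{Step 2: all interactions at short range.} Conjugating by constant rotations, we find that $a(x)\rho(p\cdot M(x+\ell))\,p\times M(x)\in\g_R$ for every $p\in\Sp$. By a partition of unity, we may assume that $\supp a$ has diameter less than $|\ell|$. Choose $\chi\in C_c^\infty(I)$ equal to $1$ on $\supp a$ and to $0$ on $\supp a+\ell$.

Bracketing with the fields $\chi(x)V'(M(x))$, $V'\in\mathfrak c$, shows that
\[
\{V\in\mathfrak c:\ a(x)\rho(p\cdot M(x+\ell))V(M(x))\in\g_R\}
\]
is a nonzero ideal. Hence it is all of $\mathfrak c$. Now integrate in $p$, using Lemma \ref{lie} and
\[
\int_{\Sp}\rho(p\cdot m)\,p_j\,dp=2\pi\Big(\int\rho(h)h\,dh\Big)m_j .
\]
We obtain $a(x)M_j(x+\ell)V(M(x))\in\g_R$ for $0<|\ell|\le\ell_0$ and $\supp a\subset[\eta,\pi-\eta]$.

\emph{Step 3: long range.} Given $a$ and $\ell$, choose $\eta$ so that $\supp a$ and $\supp a+\ell$ lie in $[2\eta,\pi-2\eta]$. Write $\ell=n\ell'$ with $|\ell'|\le\ell_0$. We may assume that $\supp a$ has diameter less than $|\ell'|/4$.

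Suppose that the assertion holds in $\g_R$ for the shift $\ell_1=r\ell'$, where $1\le r<n$. Choose $\chi$ equal to $1$ on $\supp a+\ell_1$ and supported very near that set. The fields
\[
W_1=a(x)M_i(x+\ell_1)V(M(x)),\qquad W_2=\chi(x)M_j(x+\ell')\,(\nabla m_i)(M(x))
\]
belong to $\g_R$. The set $\supp a$ is disjoint from $\supp\chi$ and from $\supp\chi+\ell'$. Hence $DW_2\,W_1=0$, while
\[
DW_1\,W_2=a(x)M_j(x+\ell_1+\ell')\big(1-M_i(x+\ell_1)^2\big)V(M(x)).
\]
Since $\sum_i(1-M_i^2)=2$, summing over $i$ gives the assertion for the shift $\ell_1+\ell'$. Induction reaches $\ell$. As $R$ was arbitrary, the lemma follows.
\end{proof}

\begin{prop}\label{poly}
Let $a\in C_c^\infty(I)$, and let the measurements $\Lambda$ have supports disjoint from $\supp a$. For every polynomial $p$ and every $V\in\mathfrak c$, the field $p(\Lambda M)\,a(x)V(M(x))$ belongs to $\g$.
\end{prop}

\begin{proof}
Constant polynomials are covered by Lemma \ref{local}. For one measurement, extend $\zeta$ by zero to $\R$ and write
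\[
a(x)\int_I\zeta M_j\,dy=\int_\R a(x)\zeta(x+\ell)M_j(x+\ell)\,d\ell .
\]
Apply Lemma \ref{twosite} to the Riemann sums, and then Lemma \ref{lie}.

The fields in question do not change $\Lambda M$. So the bracket of $p\,aV$ and $p'\chi V'$ is $\pm pp'a[V,V']$, if $\chi=1$ on $\supp a$ and $\supp\chi$ avoids the supports of $\Lambda$. Since $[\mathfrak c,\mathfrak c]=\mathfrak c$, induction on the degree finishes the proof.
\end{proof}

\subsection{$H^1$-approximate controllability}
Let $m,p\in\Sp$ with $|m-p|\le1$. Let $z=(m-(m\cdot p)p)/(1+m\cdot p)$ be the stereographic coordinate of $m$ centred at $p$. For $\chi\in[0,1]$, let $[m,p]_\chi$ be the point with coordinate $(1-\chi)z$. It depends smoothly on its arguments, equals $m$ at $\chi=0$, and equals $p$ at $\chi=1$. Moreover,
\begin{equation}\label{mob}
|[m,p]_\chi-p|\le|m-p|,\qquad |\partial_\chi[m,p]_\chi|\le2|m-p| .
\end{equation}
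The flow of $\nabla(p\cdot m)$ is $z\mapsto e^{-t}z$.

We say that $f|_A$ \emph{determines} $g$ if $f(k)=f(k')$ on $A$ implies $g(k)=g(k')$.

\begin{lem}\label{write}
Let $f,g$ be ensembles with $\sup_K\|f-g\|_\infty\le1$. Let $A\subset I$ be open, and suppose that $f|_A$ determines $g$. If $\chi\in C_c^\infty(I\setminus\overline A)$ takes values in $[0,1]$, then $f\rs[f,g]_\chi$.
\end{lem}

\begin{proof}
Let $0<\theta<1$ and $a=-\log(1-\theta\chi)$. At each $(k,x)$, the point $[f,g]_{\theta\chi}$ is the image of $f(k)(x)$ under the time-one flow of
\[
a(x)\sum_jg_j(k)(x)\nabla m_j .
\]
The Fourier coefficients of $g(k)$ are continuous functions of $f(k)|_A$, and measurements supported in $A$ separate these restrictions. Truncate the Fourier series and apply the Stone--Weierstrass theorem. We find that $g$ is a limit in $C(K;C^\infty)$ of finite sums $\sum_ip_i(\Lambda f(k))\,b_i(x)$. Here the $p_i$ are polynomials, the $b_i$ are smooth, even and $\R^3$-valued, and $\Lambda$ is supported in $A$.

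By Proposition \ref{poly}, the field
\[
a(x)\sum_{i,j}p_i(\Lambda M)\,b_{i,j}(x)\,(\nabla m_j)(M(x))
\]
belongs to $\g$. Its flow keeps $\Lambda M$ constant. On $f(k)$ it is therefore a pointwise flow, with coefficients close to those above. Continuous dependence for ordinary differential equations gives $f\rs[f,g]_{\theta\chi}$. Let $\theta\to1$.
\end{proof}

\begin{lem}\label{layer}
Let $g,g_n$ be ensembles with $f\rs g_n$ for all $n$. Suppose that
\[
\eps_n:=\sup_K\|g_n-g\|\to0,\qquad \limsup_n\ \eps_n\sup_K\|\partial_xg_n\|\le\tfrac1{32}.
\]
Then $f\rs g$.
\end{lem}

\begin{proof}
Let $N=S_tg_n(k)$, $N'=S_tg(k)$ and $w=N-N'$, for $t\le1$. Insert $|N_x|^2\le2|w_x|^2+2|N_x'|^2$ in \eqref{diff}. As long as $\|w\|_\infty\le\frac12$, we get
\[
\tfrac d{dt}\|w\|^2+\mu_2\|w_x\|^2\le C\|w\|^2,
\]
where $C$ does not depend on $n$ or $k$. Choose $t_0\in(0,1]$ with $e^{Ct_0}\le4$. For $t\le t_0$, and while that bound on $\|w\|_\infty$ holds, we have $\|w\|\le2\eps_n$. Since the energy is nonincreasing,
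\[
\|w\|_\infty^2\le\|w\|^2+2\|w\|\|w_x\|\le4\eps_n^2+4\eps_n\big(\|\partial_xg_n(k)\|+\|\partial_xg(k)\|\big)\le\tfrac18+o(1).
\]
This estimate also holds at $t=0$. By continuity, for large $n$ we have $\|w\|_\infty<\frac12$ on all of $[0,t_0]$. Therefore
\[
\sup_{[0,t_0]}\|w\|^2+\int_0^{t_0}\|w_x\|^2dt\le C\eps_n^2 .
\]

Fix $t\in(0,t_0]$. By monotonicity, $\|N_x(t/2)\|^2\le\frac2t\int_0^{t/2}\|N_x\|^2$, which is bounded uniformly in $n$ and $k$. By Proposition \ref{wp}(a), $S_tg_n$ is bounded in every $H^s$. Interpolation gives $S_tg_n\to S_tg$ as ensembles. Hence $f\rs_tS_tg$. Let $t\to0$.
\end{proof}

\begin{prop}\label{main}
Let $f$ be an injective ensemble, and let $g$ be any ensemble. If $k\mapsto f(k)(0)$ and $k\mapsto g(k)(0)$ are homotopic, then $f\rs g$.
\end{prop}

\begin{proof}
Put $\delta_0=1/32$. Contracting $[0,\pi]$ to $0$ shows that $f$ and $g$ are homotopic as maps $K\times[0,\pi]\to\Sp$. Choose continuous maps $H_0=f,H_1,\dots,H_n=g$ whose consecutive uniform distances are less than $\delta_0/3$.

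\emph{Step 1: a finite-dimensional label.} Since $f$ is injective, measurements of $f(k)$ supported in $I\setminus\{\pi/2\}$ separate the points of $K$. Apply the Stone--Weierstrass theorem, and then normalize to the sphere. We obtain a list $\Lambda$ of $d$ such measurements, a neighbourhood $\Omega\subset\R^d$ of the range of $\lambda=\Lambda f$, and smooth maps $G_1,\dots,G_n:\Omega\to X^\infty$ with the following properties. The ensemble $g_j=G_j\circ\lambda$ is uniformly within less than $\delta_0/3$ of $H_j$, and $g_n$ lies in a prescribed open neighbourhood of $g$.

Choose open intervals $A'\Subset B'\Subset B\Subset I$ around $\pi/2$ such that $\overline B$ avoids the supports of $\Lambda$. Put $A=I\setminus\overline B$.

We may arrange that $y\mapsto G_j(y)|_A$ and $y\mapsto G_j(y)|_{A'}$ are both injective. To see this, evaluate $G_j$ at $d+1$ points of $A$ and at $d+1$ points of $A'$. This gives two smooth maps $\Omega\to(\Sp)^{d+1}$. By Whitney's theorem, injective immersions are dense when the dimension of the target is at least $2d+1$ \cite[Chapter II, \S5]{GG}. So both maps can be made injective by uniformly small changes. We realize the changes by small rotations, cut off with fixed disjointly supported bump functions around the chosen points. This preserves the approximation properties.

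Put $g_0=f$. For each $j\geq1$ we now have $\sup_K\|g_{j-1}-g_j\|_\infty\le\delta_0$. Moreover, both $g_{j-1}|_A$ and $g_j|_{A'}$ determine $\lambda$, and hence $g_j$.

\emph{Step 2: $g_{j-1}\rs g_j$.} Choose $\chi\in C_c^\infty(B;[0,1])$ equal to $1$ on $B'$. By Lemma \ref{write},
\[
g_{j-1}\rs f':=[g_{j-1},g_j]_\chi .
\]
Since $f'=g_j$ on $B'$, the restriction $f'|_{A'}$ determines $g_j$.

For small $\eta$, choose $\chi_\eta\in C_c^\infty(I\setminus\overline{A'};[0,1])$ equal to $1$ on $[\eta,\pi-\eta]\setminus B'$, with $|\chi_\eta'|\le2/\eta$ on the two end intervals. Lemma \ref{write} gives $f'\rs g^\eta:=[f',g_j]_{\chi_\eta}$. We have $g^\eta=g_j$ on $[\eta,\pi-\eta]$. In $\T$, the remaining set has measure $4\eta$. By \eqref{mob},
\[
\|g^\eta-g_j\|\le2\delta_0\eta^{1/2},\qquad\|\partial_xg^\eta\|\le8\delta_0\eta^{-1/2}+C,
\]
uniformly on $K$. Since $16\delta_0^2<1/32$, Lemma \ref{layer} yields $g_{j-1}\rs g_j$.

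Thus $f\rs g_n$. As $g_n$ can be taken arbitrarily close to $g$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmH}]
For any $Y\in\mathcal Y$, the map $(t,M_0)\mapsto(S_t^YM_0)(0)$ is a homotopy starting from $M_0\mapsto M_0(0)$. Two maps into $\Sp$ at uniform distance less than $2$ are homotopic. So (a) implies (b).

Assume (b). Mollify $F$ in $x$ and normalize. We obtain an ensemble $g$ with $\sup_K\|g-F\|_1<\eps/3$ and $\sup_K\|g-F\|_\infty<1$. Choose $\tau\in(0,T)$ and a neighbourhood $U$ of $g$ such that
\[
\sup_K\|S_tg'-g\|_1<\eps/3\qquad\text{for all }g'\in U,\ 0\le t\le\tau .
\]

By Proposition \ref{wp}, $f=S_{T-\tau}|_K$ is an injective ensemble. By (b) and the first paragraph, $f$ and $g$ satisfy the homotopy condition of Proposition \ref{main}. Hence a piecewise constant control of duration at most $\tau$ takes $f$ into $U$.

Start this control at time $T-\tau$, and set $v=0$ at all other times. The error at time $T$ is less than $2\eps/3$. Finally, approximate the $v_i$ in $L^1$ by functions in $C_c^\infty(0,T)$ and use Proposition \ref{wp}.
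\end{proof}

\subsection{$L^2$-approximate controllability}
To remove the homotopy condition, we carry the required degree on a small cap that moves rapidly with $x$.

\begin{proof}[Proof of Theorem \ref{thmL}]
Let $0<r<1$, and let $D$ be the open cap of geodesic radius $r$ around $-e_3$. Choose a continuous map $\Psi:\Sp\to\Sp$, homotopic to the identity, with $\Psi=e_3$ outside $D$.

The set $\Sp\setminus D$ is a closed topological disc. By Tietze's theorem, it is a retract of the closed unit ball $\mathbb B$. It also avoids $-e_3$. So there is a continuous map $O:\mathbb B\to SO(3)$ with $O(y)e_3=y$ for $y\in\Sp\setminus D$.

Let $Q_s$ be the rotation about $e_1$ through the angle $s$. For $m\in\Sp$ and $y\in\mathbb B$, define
\[
\Xi_s(m,y)=Q_sO(Q_s^{-1}y)\Psi(Q_s^{-1}m),\qquad \omega(m,y)=\frac1{2\pi}\int_0^{2\pi}|\Xi_s(m,y)-y|^2ds .
\]
If $y\in\Sp$, then $\Xi_s(m,y)=y$ unless $m$ or $y$ lies in $Q_sD$. Each of these events occurs for a set of $s\in[0,2\pi)$ of measure at most $2r$. Thus the continuous function $\omega$ is at most $3r$ on $\Sp\times\Sp$.

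Let $F_\delta$ be a mollification of $F$ in $x$. It is a continuous map $K\times[0,\pi]\to\mathbb B$, and $F_\delta\to F$ in $L^2$ uniformly on $K$. Since $\omega$ is uniformly continuous, we can fix $\delta$ so that, for all $M_0\in K$,
\[
\|F_\delta(M_0)-F(M_0)\|_{L^2(I)}<r,\qquad\int_I\omega\big(M_0(0),F_\delta(M_0)(x)\big)dx<10r .
\]
Define
\[
F^n(M_0)(x)=\Xi_{nx}\big(M_0(0),F_\delta(M_0)(x)\big)\in\Sp .
\]
By uniform continuity and averaging in the fast variable, $\|F^n(M_0)-F_\delta(M_0)\|_{L^2(I)}^2$ converges to the last integral, uniformly on $K$. For large $n$, therefore, $F^n$ is within $r+\sqrt{11r}$ of $F$ in $L^2(I)$.

At $x=0$ we have $F^n(M_0)(0)=O(F_\delta(M_0)(0))\Psi(M_0(0))$. This map is homotopic to $M_0\mapsto M_0(0)$, because $\mathbb B$ is contractible, $SO(3)$ is connected, and $\Psi$ is homotopic to the identity. Mollifying $F^n$ in $x$ and normalizing gives a uniformly close continuous map $K\to X$ that satisfies Theorem \ref{thmH}(b). Take $r$ small and apply that theorem.
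\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), apply Theorem \ref{thmL} with $K=B_R$ and $F\equiv M_1$. For (ii), apply Theorem \ref{thmH}; all maps from a finite set to $\Sp$ are homotopic. For (iii), the map $p\mapsto(S^v_Tp)(x)$ of $\Sp$ is homotopic to the identity, and hence is onto.
\end{proof}

\section{Support theorems of stochastic LLGEs}

We use two results on rough paths, with $2<p<3$; see also \cite{FV}.
\begin{itemize}
\item The iterated integrals of order $n$ of a geometric $p$-rough path depend continuously on the path in the $p$-variation topology, uniformly in time. On bounded sets they are at most $C^{n+1}/\Gamma(1+n/p)$ \cite{Ly}.
\item The support of the Stratonovich lift of Brownian motion contains the lift of every smooth path starting at zero \cite{LQZ}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thmS}]
Put $B_i(x)\xi=\xi\times h_i(x)$. The solution of $dY=\sum_iB_iY\circ d\beta_i$ with $Y(0)=\mathrm{Id}$ takes values in $SO(3)$. It is given by
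\[
Y(t,x)=\sum_{n\ge0}\ \sum_{i_1,\dots,i_n}B_{i_n}(x)\cdots B_{i_1}(x)\int_{0<t_1<\dots<t_n<t}\circ\,d\beta_{i_1}(t_1)\cdots\circ d\beta_{i_n}(t_n).
\]
Each matrix product has $C^s$ norm at most $C_s^n$. By the first result, the series defines a continuous map from geometric rough paths to $\mathcal Y$. This map sends the lift of $(\int_0^tv_i)_i$ to $Y^v$. By the second result, for every smooth control $v$, each neighbourhood of $Y^v$ has positive probability.

The solution $N$ of \eqref{gauged} is adapted and absolutely continuous in time with values in $L^2$. By It\^o's product rule, $M=YN$ solves \eqref{sllg}. Conversely, $Y^{-1}M$ solves \eqref{gauged} for any solution $M$ with paths in $C([0,T];X)\cap L^2(0,T;H^2)$. So $S^Y_tM_0$ is the required version.

By Proposition \ref{wp}, the map $Y\mapsto S_T^Y|_K$ is continuous from $\mathcal Y$ to $C(K;X)$. Hence the support of the law contains $S^v_T|_K$ for every smooth control. Theorems \ref{thmH} and \ref{thmL} give the asserted inclusions in the support. Finally, every $S^Y_T|_K$ satisfies condition (b), as shown in the proof of Theorem \ref{thmH}, and that condition defines a closed subset of $C(K;X)$.
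\end{proof}

\appendix
\section{Geometric control theory for ensembles}\label{app}

\begin{proof}[Proof of Lemma \ref{stable}]
The Lipschitz bound follows from the algebra property of Sobolev spaces. For the second bound, put $U=u+w$. We use the commutator estimate
\[
\|[\partial_x^j,b]w_x\|\le C\|b\|_s\|w\|_s,\qquad j\le s,\quad s\ge2 .
\]
The difference of the terms multiplied by $\eps$ can be written as
\[
(B(x,U)w_x)_x-(B(x,U))_xw_x+\big(B(x,U)-B(x,u)\big)u_{xx}+Q(x,U,U_x)-Q(x,u,u_x).
\]
After integration by parts, the first term contributes at most $-c\|w_x\|_s^2+C\|w\|_s\|w\|_{s+1}$. The remaining terms are $O(\|w\|_s)$ in $H^{s-1}$, so they contribute at most $C\|w\|_s\|w\|_{s+1}$.

The terms multiplied by $\eps^{1/2}$ have difference $O(\|w\|_{s+1})$ in $H^s$. Since $A$ is symmetric, integration by parts and the commutator estimate give $\langle A(x,U)w_x,w\rangle_s\le C\|w\|_s^2$. All other differences are $O(\|w\|_s)$ in $H^s$. Altogether,
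\[
\langle P_\eps(U)-P_\eps(u),w\rangle_s\le-c\eps\|w_x\|_s^2+C\eps^{1/2}\|w\|_s\|w\|_{s+1}+C\|w\|_s^2 .
\]
Young's inequality gives a bound $C_2\|w\|_s^2$ with $C_2$ independent of $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{avg}]
Fix $s\ge2$. All estimates are uniform on $K$. The individual terms $P_{n,i}$ need not be uniformly stable, so we take the limits in two stages.

\emph{Step 1: Galerkin approximation of the sum.} Let $\Pi_j$ be the projection onto Fourier modes of order at most $j$. Solve the finite-dimensional equation
\[
w_t=\Pi_j\big(P_n(u+w)-u_t\big),\qquad w(0)=0 .
\]
Put $\delta_n=\sup\|P_n(u)-u_t\|_{s+3}$. Uniform stability in $H^{s+3}$ and Gronwall's lemma show that, for large $n$, the solution exists on $[0,t_*]$ and satisfies $\|w\|_{s+3}\le C\delta_n\le1$. Here $C$ is independent of $n$ and $j$.

The function $U=u+w$ is continuous from $[0,t_*]\times K$ to $C^\infty$. It satisfies
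\[
U_t=P_n(U)+\mathcal R,\qquad \mathcal R=(\Pi_j-\mathrm{Id})\big(P_n(U)-u_t\big),\qquad\|\mathcal R\|_s\le C_n/j .
\]

\emph{Step 2: splitting.} Divide $[0,t_*]$ into intervals of length $h$, and divide each of these into $r$ equal parts. Put $P^h(t)=rP_{n,i}$ on the $i$-th part. Let $M$ solve $M_t=P^h(t)(M)$ with $M(0)=u(0)$. This solution is a composition of the given semiflows, so $u(0)\rs_{r\sigma_nt_*}M(t_*)$.

For fixed $n$ and $j$, uniform continuity shows that
\[
z(t)=\int_0^t\big(P^h(t')-P_n\big)(U(t'))\,dt'
\]
tends to zero in $C([0,t_*];H^{s+2})$ as $h\to0$. For small $h$, the function $\widetilde U=U+z$ is bounded in $H^{s+2}$ independently of $j$. It solves $\widetilde U_t=P^h(t)(\widetilde U)$ up to an $H^s$ error of at most $C_n(j^{-1}+\sup\|z\|_{s+2})$. Stability of the $P_{n,i}$ and Gronwall's lemma give
\[
\sup_t\|M-\widetilde U\|_s\le C_n'\big(j^{-1}+\sup_t\|z\|_{s+2}\big),
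\]
provided the right side is less than $1$.

Choose $n$ large, then $j$ large, then $h$ small. This makes both $r\sigma_nt_*$ and $\|M(t_*)-u(t_*)\|_s$ arbitrarily small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lie}]
Scalar multiples are immediate. In each $H^s$, Taylor's formula gives, uniformly on bounded sets,
\begin{align*}
e^{\tau W_1}e^{\tau W_2}&=\mathrm{id}+\tau(W_1+W_2)+O(\tau^2),\\
e^{-\tau W_2}e^{-\tau W_1}e^{\tau W_2}e^{\tau W_1}&=\mathrm{id}+\tau^2[W_1,W_2]+O(\tau^3),
\end{align*}
where $[W_1,W_2]=DW_2\,W_1-DW_1\,W_2$. The convergence of Euler's method yields, for $t>0$,
\begin{equation}\label{trotter}
e^{t(W_1+W_2)}f=\lim_{n\to\infty}\big(e^{tW_1/n}e^{tW_2/n}\big)^nf .
\end{equation}
It yields the analogous formula for $e^{t[W_1,W_2]}f$, with $\tau=\sqrt{t/n}$. Negative times follow by changing signs or exchanging the fields.

In both cases the broken orbits converge to the limiting orbit, uniformly in time and on $K$. If that compact orbit lies in the open set $\mathcal O_R$, then so do the broken orbits for large $n$. This proves the assertions about sums and brackets.

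Under the last hypothesis, Gronwall's lemma shows that the orbits of $W_n$ converge to those of $W$ in each $H^s$. The same argument then applies.
\end{proof}

\end{document}
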